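# Sharp Convergence Properties of Softassign under Approximate Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

The softassign quadratic assignment algorithm enforces its doubly stochastic constraints only up to a tolerance $\epsilon$. For the entropy barrier function, Rangarajan, Yuille and Mjolsness showed that an energy decreases until the steps are of order $\sqrt\epsilon$. Assuming, as they do, that the benefit matrix is positive definite on the column constraint subspace, we construct for every convex barrier function a Lyapunov function that decreases until the steps are of order $\epsilon$. The threshold is independent of the temperature, the linear term and the barrier. When the Lagrange parameters are restricted only by the tolerance, limit cycles show that its constant is asymptotically optimal over this class of barriers. For the entropy barrier at a fixed temperature and almost every linear term, we also prove convergence to a fixed point from every initial condition, for all small tolerances outside a set of finite logarithmic measure. An example shows that this exceptional set cannot be dropped.

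## 1 Introduction

Softassign (Rangarajan et al., 1996; Gold and Rangarajan, 1996) attacks the quadratic assignment problem (QAP) by repeatedly linearizing the objective, exponentiating, and applying Sinkhorn balancing (Sinkhorn, 1964). With exact balancing it is an instance of the concave-convex procedure (Yuille and Rangarajan, 2003). In practice, balancing stops once the row sums are within $\epsilon$ of one. Rangarajan, Yuille and Mjolsness (1999), henceforth RYM, analyzed this case in their Theorem 2. Their result is confined to the entropy barrier, and its threshold on the step size is of order $\sqrt\epsilon$ and depends on the temperature and the linear term. They regarded general barriers as difficult, and they expected that convergence to a fixed point could be established.

The same iteration now serves as the standard solver for entropic Gromov–Wasserstein problems (Peyré et al., 2016). Rioux et al. (2024) analyze inexact gradient methods on an envelope of the objective, and Houry et al. (2026) identify the iteration with gradient descent on such an envelope. The closest result to ours is due to Marks et al. (2026), whose stationarity bound is linear in the distance between the computed and the exact update. That distance is not observable, and it is controlled by prescribing a number of Sinkhorn sweeps that depends on the temperature and the cost. For Euclidean projections, Liang and Yang (2026) bound the distance by an unspecified multiple of the constraint violation, and they prove convergence for summable tolerances with sufficient decay. These works do not determine the accuracy attainable at a fixed constraint tolerance, or whether the iterates then converge.

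We address both questions for benefit matrices that are positive definite on the column constraint subspace. In Section 3.1 we give a Lyapunov function with an explicit threshold, linear in $\epsilon$, for every convex barrier. Section 3.2 proves convergence to a fixed point for the entropy barrier, almost every linear term and most small tolerances. Section 4 exhibits cycles that mark the limits of both results. The envelope and its descent inequality come from the works above, and the exchange argument in Appendix A is classical in network flows (Granot and Veinott, 1985). Our contributions are the barrier-free threshold, its sharpness, and the convergence and nonconvergence theorems at fixed tolerance.

## 2 The Softassign Quadratic Assignment Algorithm

Let $N\ge2$, let $C$ be a symmetric operator on $N\times N$ matrices, and let $A$ be an $N\times N$ matrix. At inverse temperature $\beta>0$, the energy is

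$$L(M)=-\tfrac12\langle M,CM\rangle+\langle A,M\rangle+\tfrac1\beta\Phi(M),\qquad \Phi(M)=\sum_{ai}\phi(M_{ai}). \tag{1}$$

A *barrier function* $\phi$ is any convex, lower semicontinuous function that is finite on $(0,1)$ and equals $+\infty$ on the negative axis. We call it *steep* if it is differentiable on $(0,1)$ and $\phi'(0+)=-\infty$. The functions $x\log x$, $-\log x$ and $1/x$ are steep. The definition also admits $x^2$ and $0$ on $x\ge0$, which give Euclidean projection and hard assignment.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Frobenius inner product and norm |
| $\mathcal S$, $\mathcal D$ | column stochastic and doubly stochastic matrices |
| $r(M)$ | vector of row sums |
| $U$ | matrices with zero column sums |
| $U_0$ | matrices with zero row and column sums |
| $u\oplus v$ | matrix with entries $u_a+v_i$; these form $U_0^\perp$ |
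| $\lVert X\rVert_C^2$ | $\langle X,CX\rangle$, for $X\in U$ |
| $\Delta M$ | $M^{(n+1)}-M^{(n)}$ |
| $\rho_N^2$ | $2\sum_{k=1}^{N-1}\min(k,N-k)^2$, which is at most $N(N^2+2)/6$ |

We call $M\in\mathcal S$ an *$\epsilon$-step from* $\sigma\in\mathcal S$ if, for some Lagrange parameters $\mu$ and $\nu$,

$$\beta\,(C\sigma-A-\mu\oplus\nu)\in\partial\Phi(M)\qquad\text{and}\qquad\|r(M)-\mathbf 1\|_\infty<\epsilon. \tag{2}$$

This is the RYM model for a general barrier. It does not matter how $\mu$ and $\nu$ are found. For $\phi(x)=x\log x$ they are found by Sinkhorn balancing, restarted at every step. Fixed initial values of the parameters can be absorbed into $A$.

**Softassign at one temperature**

> **Begin B: Relaxation.** Repeat until $\|\Delta M\|/N\le\delta$:
>
> Set $M\leftarrow\exp[\beta(CM^{(n)}-A)]$ entrywise and normalize its columns.
>
> **Begin C: Sinkhorn.** While $\|r(M)-\mathbf 1\|_\infty\ge\epsilon$, perform a *sweep*: normalize the rows, then the columns. **End C**
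>
> Set $M^{(n+1)}\leftarrow M$. **End B**

Suppose that $C$ has smallest eigenvalue $\lambda>0$ on $U$ and that $\epsilon<1$. For the entropy barrier, RYM prove that the parameters in (2), normalized by $\sum_a\mu_a=0$, satisfy

$$|\mu_a|\le\mu_{\max}=\sum_j\max_{a,b,c,i}(C_{ai;cj}-C_{bi;cj})+\max_{a,b,i}(A_{ai}-A_{bi})+\frac1\beta\log\frac{N-1+\epsilon}{1-\epsilon}. \tag{3}$$

They deduce that $L$ decreases as long as

$$\|\Delta M\|/N>2\sqrt{\epsilon\mu_{\max}/(\lambda N)}. \tag{4}$$

Two questions remain. How small may $\delta$ be for a given $\epsilon$? If loop B is never stopped, does $M^{(n)}$ converge?

## 3 Convergence Properties

The square root in (4) arises because $L$ changes to first order when the row sums move. We therefore use a function in which the constraints are always imposed exactly. Put $f_\sigma(P)=\langle A-C\sigma,P\rangle+\Phi(P)/\beta$ and

$$V(\sigma)=\tfrac12\langle\sigma,C\sigma\rangle+\min_{P\in\mathcal D}f_\sigma(P)=\min_{P\in\mathcal D}\Big\{L(P)+\tfrac12\|\sigma-P\|_C^2\Big\},\qquad\sigma\in\mathcal S. \tag{5}$$

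This is the algebraically transformed energy of RYM, minimized over the match matrix. It is finite and continuous, and the algorithm never needs to evaluate it.

### 3.1 A Lyapunov function for a general barrier function

No bound on the Lagrange parameters is needed. We use instead the following estimate, proved in Appendix A.

**Lemma 1** For any barrier function, if $M$ is an $\epsilon$-step from $\sigma$, then some minimizer $P$ of $f_\sigma$ over $\mathcal D$ satisfies $\|M-P\|\le\rho_N\epsilon$.

**Theorem 1** Let the barrier function, $A$ and $\beta$ be arbitrary, and assume:

(i) $M^{(0)}\in\mathcal S$, and each $M^{(n+1)}$ is an $\epsilon$-step from $M^{(n)}$.

(ii) The eigenvalues of the quadratic form $C$ on $U$ lie in $[\lambda,\kappa\lambda]$, with $\lambda>0$.

Define

$$\chi=\sqrt\kappa+\frac1{\sqrt\kappa},\qquad\delta_*=\frac{\chi\rho_N\epsilon}{N}\le\chi\sqrt{\frac{N^2+2}{6N}}\;\epsilon. \tag{6}$$

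Whenever $\|\Delta M\|/N>\delta_*$,

$$V(M^{(n)})-V(M^{(n+1)})\ge\frac\lambda2\,\|\Delta M\|\,\big(\|\Delta M\|-N\delta_*\big)>0. \tag{7}$$

For every $\delta>\delta_*$, the criterion $\|\Delta M\|/N\le\delta$ is met within $1+2\kappa/[N\delta(\delta-\delta_*)]$ steps.

**Proof:** Write $\sigma=M^{(n)}$, $M=M^{(n+1)}$ and $\Delta=M-\sigma$. Take $P$ from Lemma 1 and put $E=M-P$. This $P$ attains the minimum defining $V(\sigma)$ and is admissible in the one defining $V(M)$. Hence

$$V(\sigma)-V(M)\ge\tfrac12\|\sigma-P\|_C^2-\tfrac12\|E\|_C^2=\tfrac12\|\Delta\|_C^2-\langle E,C\Delta\rangle. \tag{8}$$

Let $C_U$ be the compression of $C$ to $U$. Since $(\kappa\lambda-C_U)(C_U-\lambda)$ is positive semidefinite, we have the Kantorovich inequality

$$2\sqrt\kappa\,\lambda\,\|C_U\Delta\|\,\|\Delta\|\le\|C_U\Delta\|^2+\kappa\lambda^2\|\Delta\|^2\le(1+\kappa)\lambda\|\Delta\|_C^2.$$

As $E\in U$, it follows that

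$$\langle E,C\Delta\rangle\le\rho_N\epsilon\,\|C_U\Delta\|\le\frac{N\delta_*}{2\|\Delta\|}\,\|\Delta\|_C^2.$$

Substituting in (8) and using $\|\Delta\|_C^2\ge\lambda\|\Delta\|^2$ gives (7).

Two matrices in $\mathcal S$ are at squared distance at most $2N$, so (5) gives $\min_{\mathcal D}L\le V\le\min_{\mathcal D}L+\kappa\lambda N$. Every step with $\|\Delta\|>N\delta$ lowers $V$ by more than $\lambda N^2\delta(\delta-\delta_*)/2$. The bound on the number of steps follows. $\square$

Neither the threshold nor the step count involves $\beta$, $A$ or $\phi$, so a single $\delta$ serves for a whole annealing schedule. For $N=13$ and $\epsilon=10^{-6}$, RYM report $\delta\approx0.025$ on their test instance, while (6) gives $\delta_*<1.5\times10^{-6}\chi$.

Nothing is lost in passing from $L$ to $V$. For the entropy barrier, let $\mu$ belong to the step from $\sigma$ to $M$, let $\mu'$ belong to the exact update of $M$, and put $e=r(M)-\mathbf 1$. The subgradient inequality gives

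$$\min_{\mathcal D}f_\sigma\ge f_\sigma(M)+\langle\mu,e\rangle,\qquad\min_{\mathcal D}f_M\le f_M(M)+\langle\mu',e\rangle.$$

By (3), $V(\sigma)-V(M)\ge\frac12\|\Delta\|_C^2-2N\epsilon\mu_{\max}$. Thus $V$ also decreases whenever (4) holds.

Condition (ii) can be weakened. For a symmetric $N\times N$ matrix $Q$, define

$$C_Q\,\sigma=C\sigma+(Q\,r(\sigma))\oplus0. \tag{9}$$

The added term is absorbed by $\mu$, so $C_Q$ and $C$ have the same $\epsilon$-steps, and Theorem 1 may be applied to either. If $C$ is positive definite merely on $U_0$, then $C_Q$ satisfies (ii) when $Q$ is a large multiple of the identity.

### 3.2 Convergence to a fixed point for the entropy barrier function

Now let $\phi(x)=x\log x$ and let loop B run indefinitely. Write $T_k(\sigma)$ for the matrix obtained from $\sigma$ after $k$ sweeps. Its limit $T(\sigma)$ is the unique minimizer of $f_\sigma$ over $\mathcal D$. With $e_k(\sigma)=\|r(T_k(\sigma))-\mathbf 1\|_\infty$, the algorithm is

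$$M^{(n+1)}=T_{k_n}(M^{(n)}),\qquad k_n=\min\{k\ge0: e_k(M^{(n)})<\epsilon\}. \tag{10}$$

The stopping rule makes this map discontinuous, and the orbit may settle near a discontinuity. We show that this is rare. Two lemmas are needed, both proved in Appendix B. Derivatives are taken along $U$.

**Lemma 2** The maps $T_k$ and $T$ are smooth. There are $c>0$ and $\theta\in(0,1)$ such that $\|T_k-T\|+\|DT_k-DT\|\le c\theta^k$ on $\mathcal S$ for all $k$.

**Lemma 3** Assume (ii) and fix $\beta$. For almost every $A$, the map $T$ has finitely many fixed points $P_j$. At each of them, $DT(P_j)$ has no eigenvalue of modulus one, and $e_k(P_j)>0$ for all $k$.

**Theorem 2** Assume (ii) and fix $\beta$. For Lebesgue almost every $A$, there are constants $\epsilon_0,K>0$ and a set $\mathcal E\subset(0,\epsilon_0)$ with $\int_{\mathcal E}d\epsilon/\epsilon<\infty$ such that the following hold for every $M^{(0)}\in\mathcal S$.

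(a) If $\epsilon\in(0,\epsilon_0)\setminus\mathcal E$, then $k_n$ is eventually constant and $M^{(n)}$ converges to a fixed point of (10).

(b) If $k_n$ is instead defined as the least $k\ge k_{n-1}$ with $e_k(M^{(n)})<\epsilon$, starting from $k_{-1}=0$, then $M^{(n)}$ converges for every $\epsilon\in(0,\epsilon_0)$.

In both cases the limit lies within $K\epsilon$ of a fixed point of $T$.

**Proof:** Take $A$ as in Lemma 3 and put $D_j=DT(P_j)$. There is a constant $K_0$ such that, for each $j$ and every bounded sequence $x_n\in U$,

$$\limsup\|x_n\|\le K_0\limsup\|x_{n+1}-D_jx_n\|. \tag{11}$$

This standard estimate follows by summing a geometric series forward in time on the stable subspace of $D_j$ and backward on its unstable subspace.

Choose $\varrho$ so small that $\|DT-D_j\|\le1/(4K_0)$ on the ball of radius $\varrho$ about $P_j$. All balls are taken in $\mathcal S$. By Lemma 1,

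$$\|M^{(n+1)}-T(M^{(n)})\|\le\rho_N\epsilon. \tag{12}$$

So for small $\varrho$ and $\epsilon$, the balls are disjoint and no step leads from one of them into another.

*The orbit eventually stays in one ball.* For small $t>0$, let $h(t)>0$ be the minimum of $\frac\lambda2\|\sigma-T(\sigma)\|^2$ over the points of $\mathcal S$ at distance at least $t$ from every $P_j$. Choose $\varrho'<\varrho$ so that $|V-V(P_j)|\le h(\varrho)/8$ within distance $\varrho'$ of $P_j$. We refer to the open balls of radii $\varrho$ and $\varrho'$ as large and small. Require $\kappa\lambda\rho_N^2\epsilon_0^2/2\le h(\varrho')/8$. Then (8) gives

$$V(M^{(n)})-V(M^{(n+1)})\ge\tfrac\lambda2\|M^{(n)}-T(M^{(n)})\|^2-h(\varrho')/8.$$

Steps starting outside the small balls lower $V$ by at least $7h(\varrho')/8$. Hence the small balls are visited infinitely often.

Consider two consecutive visits, near $P_j$ and then near $P_{j'}$. If the orbit stays in the large balls between them, then $j'=j$. Otherwise one intermediate step lowers $V$ by at least $7h(\varrho)/8$. The first step raises $V$ by at most $h(\varrho)/8$, and the others lower it. In this case $V(P_{j'})\le V(P_j)-h(\varrho)/2$, which can happen only finitely often. The orbit therefore ends in the large ball about a single $P_j$.

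*The orbit comes within $O(\epsilon)$ of $P_j$.* For $x_n=M^{(n)}-P_j$ and large $n$, (12) gives

$$\|x_{n+1}-D_jx_n\|\le\|x_n\|/(4K_0)+\rho_N\epsilon.$$

By (11), $\limsup\|x_n\|\le\frac43K_0\rho_N\epsilon$. Put $K=2K_0\rho_N$. The orbit eventually lies in the closed ball $\mathcal B_j$ of radius $K\epsilon$ about $P_j$, and we require $K\epsilon_0<\varrho$.

*The number of sweeps becomes constant.* Since $r(T(\sigma))=\mathbf 1$, we have $e_k=\|r(T_k-T)\|_\infty$. By Lemma 2, both $e_k$ and its Lipschitz constant are at most $\sqrt N c\theta^k$. Hence

$$|e_k(\sigma)-e_k(P_j)|\le a_k\epsilon\quad\text{on }\mathcal B_j,\qquad a_k=K\sqrt N c\theta^k. \tag{13}$$

Choose $k_0$ so that $a_k\le\frac12$ and $c\theta^k\le1/(4K_0)$ for $k\ge k_0$. Since $e_k(P_j)>0$, we may decrease $\epsilon_0$ so that $e_k>\epsilon$ on every $\mathcal B_j$ for all $k<k_0$. Define

$$\mathcal E=\{\epsilon\in(0,\epsilon_0):\ |e_k(P_j)-\epsilon|\le a_k\epsilon\ \text{ for some }j\text{ and some }k\ge k_0\}.$$

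Each pair $(j,k)$ contributes an interval of logarithmic measure at most $\log\frac{1+a_k}{1-a_k}\le4a_k$. These numbers are summable, so $\int_{\mathcal E}d\epsilon/\epsilon<\infty$.

If $\epsilon\notin\mathcal E$, then (13) shows that each difference $e_k-\epsilon$ has constant sign on $\mathcal B_j$. Rule (10) thus selects the same $k\ge k_0$ throughout $\mathcal B_j$. Under rule (b), $k_n$ is nondecreasing, and it is bounded because $\sup_{\mathcal S}e_k\to0$. It too is eventually equal to some $k\ge k_0$.

*The orbit converges.* On the convex set $\mathcal B_j$ we have $\|DT_k-D_j\|\le1/(2K_0)$. For $x_n=M^{(n+1)}-M^{(n)}$ and large $n$, this gives $\|x_{n+1}-D_jx_n\|\le\|x_n\|/(2K_0)$. So $x_n\to0$ by (11), and any limit point $M^*$ satisfies $T_k(M^*)=M^*$. The same argument with $x_n=M^{(n)}-M^*$ shows that $M^{(n)}\to M^*$. Finally $M^*\in\mathcal B_j$, so in case (a) it is a fixed point of (10). $\square$

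Rule (b) is a simple safeguard: never use fewer sweeps than in the previous step.

## 4 Limit Cycles

We first test the threshold of Theorem 1. If two matrices are $\epsilon$-steps from each other, then no function can decrease strictly along both steps. Their distance is therefore a lower bound on the threshold of *any* Lyapunov function.

**Theorem 3** Let $\kappa\ge1$, $\epsilon>0$ and $\ell>0$, with $\chi$ as in (6). Suppose that one of the following holds.

(a) The barrier $\phi$ is steep, $m$ is even with $2\le m\le N-2$, and
$$\ell<\min\Big\{\chi\epsilon\sqrt{m^3/24},\ \sqrt{2m/3},\ \sqrt{2(N-m)}\Big\}.$$

(b) $\phi(x)=|x-\frac14|$ for $x\ge0$, $N\ge5$, and $\ell<\min\{\chi\epsilon\rho_{N-3},\ \frac12\}$.

Then there exist $\beta$, $A$, an operator $C$ with spectrum in $[1,\kappa]$, and matrices $M^\pm\in\mathcal S$, each an $\epsilon$-step from the other, with $\|M^+-M^-\|>\ell$.

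**Proof:** It suffices to find $\bar M\in\mathcal D$, $X\in U$ and $\xi^\pm\in\partial\Phi(\bar M\pm X)$ with $\|r(X)\|_\infty<\epsilon$, $2\|X\|>\ell$ and

$$(\xi^+-\xi^-)/\beta+2CX=u\oplus v\quad\text{for some }u,v. \tag{14}$$

Indeed, put $M^\pm=\bar M\pm X$ and $A=CM^--\xi^+/\beta$. Then $CM^--A=\xi^+/\beta$ and $CM^+-A=\xi^-/\beta+u\oplus v$, as (2) requires.

In both cases we choose a nonzero $Z\in U$ and a unit matrix $W\in U_0$ with disjoint supports, and set

$$Y=\frac{\sqrt\kappa\,Z/\|Z\|-W}{\sqrt{\kappa+1}},\qquad C=I+(\kappa-1)\langle Y,\cdot\rangle Y,\qquad X_0=Z+\frac{\kappa-1}{2\sqrt\kappa}\|Z\|\,W.$$

Since $\|Y\|=1$ and $\langle Y,X_0\rangle=\|Z\|\sqrt{\kappa+1}/(2\sqrt\kappa)$, the spectrum of $C$ lies in $[1,\kappa]$ and

$$CX_0=\tfrac{\kappa+1}2Z,\qquad2\|X_0\|=\chi\|Z\|. \tag{15}$$

The matrix $Z$ will be proportional to a parameter $s>0$. We fix $s$ so that $\chi\|Z\|$ lies strictly between $\ell$ and the minimum in the statement.

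(a) Let $\bar M_0$ be block diagonal with two blocks $\frac12(I+\Pi)$, of sizes $m$ and $N-m$, where $\Pi$ is the cyclic shift. The elements of $U_0$ supported on the support of $\bar M_0$ are spanned by two matrices, each equal to $I-\Pi$ on one block and zero elsewhere. Let $W$ be the second of these, normalized. On the first block, with indices modulo $m$, put

$$Z_{jj}=-Z_{j+1,j}=s\big(\min(j,m-j)-m/4\big),\qquad1\le j\le m.$$

Then $Z$ is orthogonal to both spanning matrices, $\|r(Z)\|_\infty=s$, and $\|Z\|^2=s^2(m^3/24+m/3)$.

The three bounds on $\chi\|Z\|$ give, respectively, $s<\epsilon$, $s\le2/m$, and $|X_0|\le\frac12$ on the second block. Hence $|X_0|\le\bar M_0$ entrywise. By (15) and the orthogonality, $X_0$ is the unique minimizer of $\|X\|_C^2$ on

$$\mathcal K=\{X\in U:\ r(X)=r(X_0),\ |X|\le\bar M_0\}.$$

For $\eta\in(0,1)$, let $\bar M$ have entries $(1-\eta)(\bar M_0)_{ai}+\eta/N$. Let $X_\eta$ minimize

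$$\|X\|_C^2+\tfrac1\beta\big[\Phi(\bar M+X)+\Phi(\bar M-X)\big]$$

over $X\in U$ with $r(X)=(1-\eta)r(X_0)$. A minimizer exists because the objective is lower semicontinuous and is finite only when $|X|\le\bar M$.

At $X=(1-\eta)X_0$, all entries of $\bar M\pm X$ lie in $(0,1)$. The same is true at $X_\eta$, since otherwise steepness would give the objective slope $-\infty$ in the direction of $(1-\eta)X_0$. The stationarity condition at $X_\eta$ is therefore (14).

Since $\phi$ is bounded below on $[0,1]$, we can take $\beta=\beta(\eta)$ so large that $\|X_\eta\|_C^2\le\|X_0\|_C^2+\eta$. As $\eta\to0$, every limit point of $X_\eta$ lies in $\mathcal K$ and hence equals $X_0$. So $2\|X_\eta\|>\ell$ for small $\eta$.

(b) Put $m=N-3$ and define $\bar M\in\mathcal D$ as follows, with all other entries zero.

- Each column $j<m$ has $\frac12$ in rows $j$ and $j+1$.
- Columns $m$ and $m+1$ have $\frac14$ in rows $1$ and $m$, and $\frac12$ in row $m+1$.
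- The last $2\times2$ diagonal block has all entries $\frac12$.

Let $W$ be the normalized matrix $I-\Pi$ on the last block, and let $Z_{jj}=-Z_{j+1,j}=s\min(j,m-j)$ for $j<m$. Then $\|Z\|=s\rho_m$ and $\|r(Z)\|_\infty=s<\epsilon$. Take $X=X_0$. It is supported where $\bar M=\frac12$, and its entries have modulus less than $\frac14$.

Outside the last block, the entries where $\bar M=\frac12$ form a forest in the bipartite graph of rows and columns. We can thus choose $u$ and $v$, vanishing on the last two indices, with $u\oplus v=(\kappa+1)Z$ wherever $\bar M=\frac12$. By (15), condition (14) reads

$$\xi^+-\xi^-=\beta\,[\,u\oplus v-(\kappa+1)Z\,].$$

Where $\bar M=\frac12$, both sides vanish. Elsewhere the subdifferential is $\partial\phi(\frac14)=[-1,1]$ or $\partial\phi(0)=(-\infty,-1]$, so the equation can be solved when $\beta$ is small. $\square$

Multiplying $C$ and $A$ by a constant moves these cycles to any temperature without changing $\kappa$. Since $\rho_{N-3}/\rho_N=1-O(1/N)$, part (b) shows that the constant in (6) is asymptotically optimal over all barriers when $\epsilon$ is small. For a fixed steep barrier and small $\epsilon$, part (a) with $m\ge N-3$ leaves only a factor $2+o(1)$ as $N\to\infty$.

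Taking $m$ near $N/2$, and recalling that $\|\Delta M\|\le\sqrt{2N}$ always holds, settles the order for all parameter values. For every steep barrier and $N\ge4$, the best threshold valid for all $\epsilon$-steps under (ii) is

$$\Theta\big(\min\{\sqrt{\kappa N}\,\epsilon,\ N^{-1/2}\}\big),$$

with absolute constants.

For the entropy barrier, the cycles in (a) can also be realized by Sinkhorn balancing itself. Choose a symmetric $Q$ with $2Q\,r(X)=-u$. Replace $C$ by $C_Q$ from (9), and $A$ by $A+(Q\,r(M^-))\oplus0$. Then $T_0(M^\mp)=M^\pm$, so the cycle is an orbit of (10). Theorem 1 still applies with the same threshold, although $C_Q$ is positive definite only on $U_0$.

Our second example concerns rule (10) with pure self-amplification.

**Theorem 4** Let $N=2$, $\beta=1$, $C=I$ and $\phi(x)=x\log x$. For every $A$ in a nonempty open set, there are $c_0>0$ and tolerances $\epsilon_k\to0$ with the following property. For $\epsilon=\epsilon_k$ and all large $k$, every orbit of (10) eventually alternates between $k$ and $k+1$ sweeps, with $\|\Delta M\|\ge c_0\epsilon$.

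**Proof:** On $\mathcal S$ use the coordinates $d=M_{11}-M_{12}$ and $z=M_{11}+M_{12}-1$, both in $[-1,1]$. The row error is $|z|$. Define $x_0$ and $y_0$ by

$$A_{21}-A_{11}=y_0+x_0,\qquad A_{22}-A_{12}=y_0-x_0,$$

and assume that $x_0,y_0>1$.

After column normalization, the two columns have log-odds $y\pm x$, where $x=x_0+d$ and $y=y_0+z$. With $\tau=\tanh(x/2)$ and $t=\tanh(y/2)$, the addition formula gives the new coordinates

$$d'=\frac{\tau(1-t^2)}{1-\tau^2t^2},\qquad z'=\frac{(1-\tau^2)\,t}{1-\tau^2t^2}. \tag{16}$$

A sweep fixes $x$ and subtracts $\log\frac{1+z'}{1-z'}$ from $y$. It therefore replaces $t$ by $(t-z')/(1-tz')=\tau^2t$. So $T_j$ is given by (16) with $t=\tau^{2j}\tanh\frac{y_0+z}2$, and $e_j=z'$ is positive and decreasing in $j$.

The value $\tau$ stays in a compact subinterval of $(0,1)$. When balancing stops we thus have $t=O(\epsilon)$ and $d'=\tanh\frac{x_0+d}2+O(\epsilon^2)$. The map $d\mapsto\tanh\frac{x_0+d}2$ is a $\frac12$-contraction with a fixed point $d_*\in(0,1)$. After a transient, $d=d_*+O(\epsilon^2)$ and $0<z<\epsilon$. Put

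$$q=d_*^2,\qquad\alpha_j=(1-q)q^j\tanh\frac{y_0}2,\qquad b=\frac1{\sinh y_0},\qquad\epsilon_k=\alpha_k\Big(1+\frac{1+q}2\,b\,\alpha_k\Big).$$

For $\epsilon=\epsilon_k$ and $|j-k|\le1$, expanding (16) gives, uniformly after the transient,

$$e_j=\alpha_j\big(1+bz+O(k\alpha_k^2)\big),\qquad k\alpha_k^2=o(\alpha_k). \tag{17}$$

For large $k$ we get $e_{k-1}>\epsilon>e_{k+1}$, so each step uses $k$ or $k+1$ sweeps.

A step with $k$ sweeps produces $z=(1+o(1))\alpha_k$. As $1>\frac{1+q}2$, (17) gives $e_k>\epsilon$ at the next step, which therefore uses $k+1$ sweeps. A step with $k+1$ sweeps produces $z=(q+o(1))\alpha_k$. As $q<\frac{1+q}2$, the next step uses $k$ sweeps. Finally, $\|\Delta M\|\ge|\Delta z|\ge(1-q)\epsilon/2$. $\square$

In this example the exact map $T$ has a unique, globally attracting fixed point. The oscillation is caused entirely by the stopping rule.

## 5 Discussion

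With a positive definite benefit matrix, approximate constraint satisfaction admits a Lyapunov function for every convex barrier, and its cost in accuracy is linear in the tolerance. The convergence to a fixed point anticipated by RYM can fail at arbitrarily small tolerances, even when the exact dynamics has only one fixed point. It does hold for almost every linear term outside a thin set of small tolerances, and a nondecreasing number of sweeps removes that set.

Some questions remain open. For the entropy barrier, a factor of two separates the constants in Theorems 1 and 3. The constants $\epsilon_0$ and $K$ in Theorem 2 depend on the instance and are not explicit. That theorem also says nothing about a prescribed linear term such as $A=0$, where symmetry may produce degenerate fixed points.

## A Bound on the distance to the exact update

We prove Lemma 1. By (2) and the subgradient inequality, $M$ minimizes $f_\sigma$ among matrices with the same row and column sums as $M$. The minimizers of $f_\sigma$ over $\mathcal D$ form a nonempty compact set. Let $P$ be one nearest to $M$, and put $E=M-P$.

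Form a directed graph on the rows and columns. Draw an arc $a\to i$ if $E_{ai}>0$ and an arc $i\to a$ if $E_{ai}<0$, with flow $|E_{ai}|$ in either case. The net outflow is $r_a(M)-1$ at row $a$ and zero at each column.

This graph is acyclic, by the exchange argument used in the sensitivity analysis of convex cost flows (Granot and Veinott, 1985). Suppose that it has a directed cycle with smallest flow $t$. Let $W_{ai}=t\operatorname{sign}E_{ai}$ on the cycle and $W_{ai}=0$ elsewhere, so that $W\in U_0$. The numbers $P_{ai}+W_{ai}$ and $M_{ai}-W_{ai}$ lie between $P_{ai}$ and $M_{ai}$ and have sum $P_{ai}+M_{ai}$. Convexity of $\phi$ gives

$$f_\sigma(P+W)+f_\sigma(M-W)\le f_\sigma(P)+f_\sigma(M).$$

Since $f_\sigma(M-W)\ge f_\sigma(M)$, the matrix $P+W\in\mathcal D$ is also a minimizer. It is nearer to $M$ than $P$ is, a contradiction.

Order the nodes so that all arcs point forward, and number the rows in this order. Let $t_i$ be the inflow of column $i$, which equals its outflow. Then $\sum_aE_{ai}^2\le2t_i^2$. Columns placed before the first row or after the last row have $t_i=0$.

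Let $I_k$ be the set of columns placed between rows $k$ and $k+1$. No arc enters the initial segment of the order that ends at row $k$, and every arc into $I_k$ leaves that segment. Hence

$$\sum_{i\in I_k}t_i\le\sum_{a\le k}(r_a(M)-1)=-\sum_{a>k}(r_a(M)-1)\le\min(k,N-k)\,\epsilon.$$

It follows that

$$\|E\|^2\le2\sum_{k=1}^{N-1}\Big(\sum_{i\in I_k}t_i\Big)^2\le\rho_N^2\epsilon^2.\qquad\square$$

## B Properties of Sinkhorn balancing

**Proof of Lemma 2:** We differentiate the classical contraction argument (Franklin and Lorenz, 1989). Put $g=\beta(C\sigma-A)$, and let $M(\sigma,u)$ be the column normalization of $\exp(g_{ai}+u_a)$. Regard $u$ modulo constants, with norm $|u|=\max u-\min u$. Then $T_k(\sigma)=M(\sigma,u_k)$, where $u_0=0$, $u_{k+1}=S(\sigma,u_k)$ and

$$S_a(\sigma,u)=-\log\sum_i\frac{e^{g_{ai}}}{\sum_be^{g_{bi}+u_b}}.$$

For $\sigma$ in a compact neighborhood of $\mathcal S$, we have $|S(\sigma,u)|\le\max g-\min g\le\omega$ for a constant $\omega$. The Jacobian $\partial S_a/\partial u_b=\sum_iM_{ai}M_{bi}/r_a(M)$ is a stochastic matrix. On the invariant ball $|u|\le\omega$, its entries are at least some $p\in(0,1/N)$. So $S$ contracts this ball by the factor $q=1-Np$.

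Thus $|u_k-u_\infty|=O(q^k)$ uniformly, and the fixed point $u_\infty(\sigma)$ is smooth by the implicit function theorem. Differentiating the recursion and the fixed point equation and subtracting gives

$$\|Du_{k+1}-Du_\infty\|\le q\,\|Du_k-Du_\infty\|+O(q^k).$$

Hence $\|Du_k-Du_\infty\|=O((k+1)q^k)$. As $M(\sigma,u)$ is smooth, the lemma holds for any $\theta\in(q,1)$. $\square$

**Proof of Lemma 3:** For $P\in\mathcal D$ with positive entries and $Y\in U_0^\perp$, put

$$\Gamma(P,Y)=CP-\tfrac1\beta\log P-Y.$$

This is a smooth map between manifolds of dimension $N^2$. A matrix $P$ is a fixed point of $T$ exactly when $A=\Gamma(P,Y)$ for some $Y$.

Let $\pi$ be the orthogonal projection onto $U_0$. Let $C_0$ and $H$ be the compressions to $U_0$ of $C$ and of entrywise multiplication by $1/(\beta P)$. Both are positive definite. Differentiating $\pi[\frac1\beta\log T(\sigma)-C\sigma+A]=0$ at a fixed point gives $DT(P)=H^{-1}\pi C$. Its nonzero eigenvalues are those of $H^{-1}C_0$, which are real and positive.

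One of them equals $1$ exactly when $C_0-H$ is singular, that is, when $(P,Y)$ is a critical point of $\Gamma$. By Sard's theorem this occurs only for a null set of $A$. For all other $A$, the fixed points are isolated, and so are finite in number by compactness.

Now write $Y=\mu\oplus\nu$. The matrix $T_k(P)$ is the column normalization of $\operatorname{diag}(x_k)P$, where

$$x_0=e^{\beta\mu},\qquad x_{k+1}=1\big/\big(P\,(1/(P^{\mathsf T}x_k))\big),$$

with exponentials and reciprocals taken entrywise. If $e_k(P)=0$, then uniqueness of the doubly stochastic scaling (Sinkhorn, 1964) makes $x_k$ a constant vector. If $P$ is invertible, then $x_{k+1}$ can be constant only when $x_k$ is, because $P\mathbf 1=P^{\mathsf T}\mathbf 1=\mathbf 1$.

So $e_k(P)=0$ for some $k$ forces $\det P=0$ or $\mu$ constant. These conditions define a null set of pairs $(P,Y)$, and its image under the smooth map $\Gamma$ is null. $\square$
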